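# Maximum Likelihood Can Be Robustly Uncomputable in Log-Linear Energy-Based Sequence Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-based sequence models can encode the halting problem when their weights are set by hand. We ask whether this obstruction survives perturbation, and whether training ever meets it. Both happen in one fixed, finite-dimensional log-linear family. Its features only count tokens and cache misses, its alphabet is large but finite, and its base measure has a Gaussian penalty on the number of segments. At *every* point of a nonempty open set of parameters, the parameters and the free energy together decide the halting problem. For every finite training set whose mean features lie in a certain open set, the maximum-likelihood estimate exists, is unique, and is uncomputable, although the objective is strictly concave. Such training sets exist. On them, any randomized algorithm whose iterates are eventually normalizable almost surely stays bounded away from the optimal likelihood. Caches keyed on two token factors suffice for these results, while caches keyed on one factor always give a computable free energy. The proof converts the undecidability theorem behind the refutation of the Aldous–Lyons conjecture into a sharp, uncomputable corner of a convex set of feature densities.

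## 1 Introduction

An energy-based model (EBM) assigns a weight $\tilde p_\theta(\boldsymbol x)$ to each finite string. It defines a distribution when the **partition function** $Z(\theta)=\sum_{\boldsymbol x}\tilde p_\theta(\boldsymbol x)$ is finite, in which case we call $\theta$ **normalizable**. Lin & McCarthy (2022) proved that no algorithm computes $Z$ throughout a family that can simulate arbitrary polynomial-time weighted Turing machines. They proposed uncomputability as a reason why expressive EBMs may be impossible to train.

Their examples leave that proposal open. Each one places extra weight on a single string, the halting trace of a chosen machine. Any exponential discount on length makes these partition functions computable, uniformly in the machine. Moreover, nothing shows that fitting data would lead to such a model. One could hope that uncomputability occupies a negligible set of parameters which training never visits.

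Half of this hope is correct. In a family with a length bonus, an uncomputable value of $Z$ can occur only on the boundary of the normalizable region (§3). We show that the other half fails, for two reasons.

1. **The boundary can itself be uncomputable, on an open patch** (§4). In our family it contains a piece of a hyperplane whose normal vector decides the halting problem. Every parameter may be perturbed independently.
2. **Maximum likelihood lands exactly on this patch, for an open set of data** (§5). The estimate, the optimal training likelihood, and some of the fitted string probabilities are then uncomputable. No deterministic or randomized algorithm approaches the optimum through normalizable models.

No feature of the family runs a machine or checks a trace. Once the alphabet is fixed, we take all features of one elementary kind. The construction determines only the size of the alphabet and the location of the open sets. The alphabet is enormous and the open sets may be small, so these are existence results. We make no claim about a particular neural architecture or corpus.

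We define the models in §2, present the negative results in §§3–5, and give a computable subfamily in §6. Complete proofs are in the appendices. They use one deep external result, the undecidability of subgroup tests (Bowen et al., 2024; 2025), which is stated in Appendix B.

## 2 Background

### 2.1 Cache models

Fix $k\ge1$ and a finite set $\mathcal T$ of labels. A **token** is a vector of $k$ binary factors. A **segment** is a label followed by a nonempty sequence of tokens, and its length is its number of tokens. A string $\boldsymbol x$ is a finite, possibly empty, sequence of segments. It has $m(\boldsymbol x)$ segments and $|\boldsymbol x|$ tokens.

For nonempty $S\subseteq[k]$, the $S$-**projection** of a segment is its token sequence with the factors outside $S$ erased. We use two kinds of features.

- For $\tau\in\mathcal T$, $\varphi_\tau(\boldsymbol x)$ is the total length of the segments labeled $\tau$.
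- For nonempty $T\subseteq\mathcal T$, $\varphi_{S,T}(\boldsymbol x)$ is the total length of the *distinct* $S$-projections of segments with labels in $T$.

Thus $\varphi_{S,T}$ counts the tokens in segments that miss a cache of earlier projections. The **cache model of order $r$** uses all these features with $|S|\le r$, collected in $\varphi(\boldsymbol x)\in\mathbb Z^d$:

$$\tilde p_\theta(\boldsymbol x)=2^{\langle\theta,\varphi(\boldsymbol x)\rangle-m(\boldsymbol x)^2},\qquad \theta\in\mathbb R^d .$$

The factor $2^{-m^2}$ is a fixed base measure. When each $2^{\theta_i}$ is rational, the weights are rational and computable in polynomial time. All logarithms have base 2.

Let $Z_n(\theta)$ be the total weight of the strings with $n$ tokens. The **free energy** is $f(\theta)=\lim_n\frac1n\log Z_n(\theta)$. Let $\mathbf 1$ be the indicator vector of the features $\varphi_\tau$, so that $\langle\mathbf 1,\varphi(\boldsymbol x)\rangle=|\boldsymbol x|$. Then $f(\theta+\beta\mathbf 1)=f(\theta)+\beta$, and $-f(\theta)$ is the length bonus at which normalizability is lost.

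### 2.2 Tables

A **table** $A$ is a list of $|A|$ rows, each with a label and $k$ entries. An $S$-**class** is an equivalence class of rows under agreement in all columns of $S$. Let $\varphi_\tau(A)$ count the rows labeled $\tau$. Let $\varphi_{S,T}(A)$ count the $S$-classes that contain a label from $T$.

The segments of $\boldsymbol x$ of length $K$ form a table $A_K$ with entries in $\{0,1\}^K$, and $\varphi(\boldsymbol x)=\sum_KK\varphi(A_K)$. Let $h$ be the indicator vector of the features $\varphi_{\{c\},\mathcal T}$ for $c\in[k]$.

**Lemma 1.** *In every cache model, the vectors $\varphi(A)$ span $\mathbb R^d$. Let $f_m(\theta)$ be the maximum of $\langle\theta+h,\varphi(A)\rangle/|A|$ over tables with $1\le|A|\le m$. Then $f(\theta)$ exists and equals $\sup_mf_m(\theta)$. For a constant $C$ computable from $k$ and $|\mathcal T|$, and all $n\ge1$,*

$$\log Z_n(\theta)\le C\log^2(2n)+\max_{m\ge1}\big(nf_m(\theta)-m^2/2\big).\tag{1}$$

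### 2.3 Computability and estimators

A real vector is computable if an algorithm approximates it to any requested accuracy. It **decides HALT** if the halting problem is decidable given an oracle for such approximations. A vector that decides HALT is uncomputable. The infinite binary sequences that decide HALT form a null set (de Leeuw et al., 1956; Sacks, 1963).

An **anytime estimator** is a probabilistic Turing machine that reads a training set and prints an infinite sequence of rational parameter vectors. We require no convergence rate and no time bound.

## 3 Uncomputable partition functions are confined to the boundary

We begin with an elementary observation that applies to any architecture.

**Proposition 1.** *Let $\tilde p$ be a weighted language over a finite alphabet, and let $Z_\beta=\sum_{\boldsymbol x}\tilde p(\boldsymbol x)2^{\beta|\boldsymbol x|}$. If $Z_{\beta'}<\infty$ for some $\beta'>\beta$, then the number $Z_\beta$ is computable from $\beta$ and the weights. The algorithm may depend on $\tilde p$ and $\beta$.*

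*Proof.* Fix a rational $0<\delta<\beta'-\beta$ and an integer $B\ge Z_{\beta'}$. The strings longer than $n$ contribute at most $B2^{-\delta n}$ to $Z_\beta$. □

So in a family with an adjustable length bonus and weights computable from $\theta$, there is no open set on which $Z(\theta)$ is finite but not computable from $\theta$. We therefore look for a robust obstruction in the location of the boundary.

## 4 The boundary is uncomputable on an open set

### 4.1 An uncomputable corner

Our main technical result concerns the set of feature densities $\varphi(A)/|A|$.

**Theorem 1.** *There are $k\ge2$ and $\mathcal T$ such that the following holds for each order $2\le r\le k$. There are an integer vector $g$ and a limit $\mu$ of vectors $\varphi(A)/|A|$ such that $\mu$ decides HALT, and every nonempty table satisfies*

$$\big\langle g,\;|A|\mu-\varphi(A)\big\rangle\ \ge\ 2\,\big\||A|\mu-\varphi(A)\big\|_1+1.\tag{2}$$

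*Proof sketch.* Each Turing machine gives an optimization problem about fixed points of permutations. We combine all these problems into one, whose value $\omega$ decides HALT (Appendix B).

We then evaluate the combined problem by a cellular computation in which step $t$ occupies an exponentially small share of the available points. A faulty point can spoil only a bounded total share. So the error in the result is at most linear in the number of faults (Appendix C).

Finally, we write this computation into a table in such a way that no cache feature sees its intermediate permutations (Appendix D). Every feature is then controlled by the number of faults and the shortfall from $\omega$, which gives (2) (Appendix E). □

The norm on the right of (2) is what gives robustness. It makes $\mu$ optimal for every objective near $g$.

### 4.2 Free energy and normalizability

For the rest of §§4–5, fix $k$, $\mathcal T$ and $r$ as in Theorem 1. Define the nonempty open set

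$$\mathcal U=\{\theta:\ \|\theta+h-g-\beta\mathbf 1\|_\infty<1\text{ for some }\beta\in\mathbb R\}.$$

Membership in $\mathcal U$ is decidable for rational vectors.

**Theorem 2.**

*(a) For every $\theta\in\mathcal U$, we have $f(\theta)=\langle\theta+h,\mu\rangle$, and $\theta$ is normalizable if and only if $f(\theta)\le0$.*

*(b) For every $\theta\in\mathcal U$, the pair $(\theta,f(\theta))$ decides HALT. Hence $f(\theta)$ is uncomputable for every computable $\theta\in\mathcal U$, and is not computable from $\theta$ for almost every $\theta\in\mathcal U$.*

*(c) Suppose an oracle enumerates a set of normalizable rational points of $\mathcal U$ on which $f$ has supremum $0$. Then it decides HALT. In particular, normalizability of rational $\theta\in\mathcal U$ is undecidable.*

*Proof sketch.* By (2), any table that nearly attains the free energy has feature density near $\mu$. A good upper bound on $f$ lets us recognize such a table. □

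Lin & McCarthy (2022, Theorem 3) exhibit one model whose partition function ZFC cannot determine. Here ZFC fails on an open set, and cannot even prove that the partition function is finite.

**Corollary 1.** *If ZFC is consistent, there is a nonempty open set of normalizable parameters such that ZFC proves $Z(\theta)<\infty$ for no rational $\theta$ in the set.*

## 5 Maximum likelihood lands on the boundary

For a finite nonempty training multiset $\mathcal D$, let $\ell(\theta)$ be the average of $\log(\tilde p_\theta(\boldsymbol x)/Z(\theta))$ over $\mathcal D$. Set $\ell(\theta)=-\infty$ if $\theta$ is not normalizable. The function $\ell$ is strictly concave where it is finite.

**Theorem 3.** *For the family of §4, there is an open set $\mathcal O\subset\mathbb R^d$ that contains the mean feature vector of some training set and has the following property. For every training set with mean feature vector in $\mathcal O$:*

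*(a) $\ell$ has a unique maximizer $\hat\theta$, with $\hat\theta\in\mathcal U$ and $f(\hat\theta)=0$;*

*(b) each of $\hat\theta$ and $\ell(\hat\theta)$ decides HALT, and some string has an uncomputable probability under $\hat\theta$.*

*Proof sketch.* The additive $1$ in (2) keeps all expected features finite on the boundary. If the data ask for more in the direction $\mu$ than the model supplies there, the likelihood is still increasing when the boundary is reached. This condition is open in the data. □

By the law of large numbers, there is therefore a finitely supported data distribution for which, almost surely, the estimate is uncomputable at all sufficiently large sample sizes.

An uncomputable vector can still be the limit of a computable sequence. One might therefore settle for an estimator that prints valid models and converges at an unknown rate. This is impossible too.

**Theorem 4.** *Fix a training set as in Theorem 3 and any anytime estimator, with outputs $\theta_1,\theta_2,\dots$. With probability one, either infinitely many $\theta_i$ are not normalizable, or $\limsup_i\ell(\theta_i)<\ell(\hat\theta)$.*

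*Proof sketch.* Otherwise the random tape would be an oracle as in Theorem 2(c). □

The estimator may be designed for this one training set. The gap depends on the estimator and its random tape, and it may be small. The theorem does not restrict learners that output distributions from outside the family.

## 6 A palliative: caches on one factor

The order in Theorems 1–4 cannot be lowered.

**Proposition 2.** *For cache models of order $1$, with any $k$ and $\mathcal T$, the free energy is the value of an explicit linear program. One algorithm computes $f(\theta)$ from $(k,\mathcal T,\theta)$, and also computes $Z(\theta)$ whenever $f(\theta)<0$.*

*Proof sketch.* Given the label counts, the classes in different columns can be chosen independently. □

These models are globally normalized, have infinite support, and relate segments at any distance. Uncomputability enters with caches that test whether two segments agree in two factors at once.

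## 7 Related work

Our models combine whole-sentence exponential models (Rosenfeld et al., 2001), caches (Kuhn & De Mori, 1990), and factored tokens (Bilmes & Kirchhoff, 2003). The closest earlier result is that of Lin & McCarthy (2022), building on Lin et al. (2021). Chen et al. (2018) proved that consistency of recurrent language models is undecidable. These reductions set the weights to simulate a given machine. They do not give an open set of hard parameters or a training set with an uncomputable optimum. Bresler et al. (2014) proved complexity-theoretic hardness of parameter estimation in finite graphical models. Boundary maxima in non-steep exponential families are classical (Barndorff-Nielsen, 1978), and Theorem 3 uses that mechanism.

In physics, Cubitt et al. (2015) proved undecidability of the spectral gap, and Bausch et al. (2021) obtained an uncomputable phase diagram along a designed one-parameter family. Castilla-Castellano & Lucia (2026) show that undecidable gap behavior in one dimension can be unstable under perturbation. Our open set has full dimension in its family.

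The source of hardness is the work of Bowen et al. (2024; 2025), which strengthens $\mathrm{MIP}^*=\mathrm{RE}$ (Ji et al., 2020). It supplies a different test for each machine. Our contribution is a single finite-dimensional problem satisfying the linear error bound (2), together with its consequences for estimation.

Several devices are borrowed. Giving longer computations geometrically smaller densities goes back to hierarchical tilings (Robinson, 1971). Lemma 3 adapts the embedding method of Neumann & Neumann (1959). The three-layer encoding of multiplication in Appendix D follows the geometries of Dowling (1973).

## 8 Conclusion and future work

Uncomputability in sequence models does not require exactly tuned weights or a scoring function that simulates machines. For a fixed log-linear cache family, it affects an open set of parameters and an open set of training statistics. The obstruction is also different from the one previously identified. On the normalizable part of $\mathcal U$, the bound (4) below lets a single algorithm evaluate $Z$. Training still fails, because no algorithm can certify normalizability arbitrarily close to the optimum.

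We leave open how small the alphabet can be, and whether the base measure $2^{-m^2}$ can be removed.

## A Proofs for the main text

This appendix proves everything except Theorem 1. Appendices B–E prove Theorem 1 independently of it, apart from the following notation.

Let $N_{S,T}(A)$ count the $S$-classes whose set of labels is exactly $T$. With $\varphi_{S,\emptyset}=0$, we have

$$\varphi_{S,\mathcal T}-\varphi_{S,\mathcal T\setminus T}=\sum_{T'\subseteq T}N_{S,T'}.$$

By Möbius inversion, for each $S$ the $N_{S,T}$ and the $\varphi_{S,T}$ are integer linear functions of each other.

**Proof of Lemma 1.** Suppose $\sum c_\tau\varphi_\tau+\sum c_{S,T}N_{S,T}$ vanishes on all tables. Take two rows labeled $\tau$ that agree exactly on the columns $S_0$. Comparing with $S_0=\emptyset$ gives $\sum_{S\subseteq S_0}c_{S,\{\tau\}}=0$ for every $S_0$, so all $c_{S,\{\tau\}}$ vanish. One-row tables then give $c_\tau=0$. For $|T|\ge2$, take one row per label of $T$, equal on $S_0$ and pairwise distinct elsewhere. This gives $\sum_{S\subseteq S_0}c_{S,T}=0$, so all $c_{S,T}$ vanish. Hence the table vectors span.

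The *shape* of a string records the labels and lengths of its segments and, for each factor, which segments have equal projections. With $n$ tokens and $m\le n$ segments, there are at most $(|\mathcal T|nm^k)^m\le2^{mL}$ shapes, where $L=\log(|\mathcal T|n^{k+1})$. The shape determines $\varphi(\boldsymbol x)$, and at most $2^{\langle h,\varphi(\boldsymbol x)\rangle}$ strings have that shape. Also

$$\langle\theta+h,\varphi(\boldsymbol x)\rangle=\sum_KK\langle\theta+h,\varphi(A_K)\rangle\le nf_m(\theta).$$

Since $mL-m^2\le L^2/2-m^2/2$, summing over $m\le n$ gives (1).

Conversely, fix a table $A$ and put $K=\lfloor n/|A|\rfloor$. In each column, replace the distinct entries by distinct words of $\{0,1\}^K$. For large $n$, there are at least $2^{K\langle h,\varphi(A)\rangle-1}$ ways to do this. Put any remaining tokens, of which there are fewer than $|A|$, in one extra segment. Each resulting string has weight $2^{K\langle\theta,\varphi(A)\rangle+O(1)}$. Hence $\liminf\frac1n\log Z_n\ge\langle\theta+h,\varphi(A)\rangle/|A|$, which matches (1). □

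**Proof of Theorem 2.** Since $\langle\mathbf 1,\mu\rangle=1$, the vector $|A|\mu-\varphi(A)$ is orthogonal to $\mathbf 1$. So for $\theta\in\mathcal U$, inequality (2) gives

$$\langle\theta+h,\mu\rangle-\frac{\langle\theta+h,\varphi(A)\rangle}{|A|}\ \ge\ \Big\|\mu-\frac{\varphi(A)}{|A|}\Big\|_1+\frac1{|A|}.\tag{3}$$

(a) As $\mu$ is a limit of table densities, Lemma 1 and (3) give $f(\theta)=\langle\theta+h,\mu\rangle$ and $f_m\le f-1/m$. If $f(\theta)>0$, then $Z(\theta)=\infty$. If $f(\theta)\le0$, then (1) and $n/m+m^2/2\ge n^{2/3}$ give the summable bound

$$Z_n(\theta)\le2^{C\log^2(2n)-n^{2/3}}.\tag{4}$$

(b) Given $\theta$, $f(\theta)$ and a rational $\varepsilon>0$, search for a table for which the left side of (3) is less than $\varepsilon$. The search ends, and the table's density is within $\varepsilon$ of $\mu$. So we can compute $\mu$ and decide HALT. The claim about almost every $\theta$ follows from §2.3.

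(c) Search for an enumerated $\theta$ and a table with $\langle\theta+h,\varphi(A)\rangle/|A|>-\varepsilon$. Such a pair exists. Since $f(\theta)\le0$, the left side of (3) is again less than $\varepsilon$. A decision procedure for normalizability would provide such an enumeration, because $f$ is continuous on $\mathcal U$ and takes every real value there. □

**Proof of Corollary 1.** The rational $\theta\in\mathcal U$ for which ZFC proves $Z(\theta)<\infty$ form a computably enumerable set. Suppose one of them had $f(\theta)>0$. Some table would then satisfy the checkable inequality $\langle\theta+h,\varphi(A)\rangle>0$. Since ZFC proves Lemma 1, it would also prove $Z(\theta)=\infty$, contrary to consistency.

So all points of the set are normalizable. By Theorem 2(c), they all satisfy $f\le-\varepsilon$ for some $\varepsilon>0$. Take the open set $\{\theta\in\mathcal U:-\varepsilon<f(\theta)<0\}$. □

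**Proof of Theorem 3.** For data with mean features $z$, the function $\ell$ differs by a rational constant from $\ell_z(\theta)=\langle\theta,z\rangle-\log Z(\theta)$. The string features span $\mathbb R^d$ and include $0$. So Hölder's inequality makes $\log Z$ strictly convex on its domain.

Choose $\theta_0\in\mathcal U$ with $f(\theta_0)=0$. Let $B\subset\mathcal U$ be a closed rational box with $\theta_0$ in its interior, and let $B_0=B\cap\{f\le0\}$. Every feature of $\boldsymbol x$ is at most $|\boldsymbol x|$. So by (4), both $Z$ and the mean $\eta(\theta)=\mathbb E_\theta\varphi$ are finite and continuous on the compact set $B_0$.

Put $z_0=\eta(\theta_0)+\mu$. For every normalizable $\theta\ne\theta_0$, strict Jensen's inequality and Lemma 1 give

$$\ell_{z_0}(\theta)-\ell_{z_0}(\theta_0)<\langle\theta-\theta_0,\mu\rangle=\langle\theta+h,\mu\rangle\le f(\theta)\le0 .$$

So $\theta_0$ is the unique maximizer of $\ell_{z_0}$. By compactness, the maximizer $\hat\theta(z)$ of $\ell_z$ on $B_0$ tends to $\theta_0$ as $z\to z_0$. For $z$ near $z_0$ it lies in the interior of $B$, and by concavity it is the unique global maximizer.

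If $f(\hat\theta(z))<0$, then $\hat\theta(z)$ is interior to the normalizable region, so $\eta(\hat\theta(z))=z$. This is impossible for $z$ near $z_0$, because $z-\eta(\hat\theta(z))\to\mu\ne0$. Thus (a) holds on an open neighborhood $\mathcal O$ of $z_0$.

The construction in Lemma 1 gives strings with $|\boldsymbol x|\to\infty$ and $\varphi(\boldsymbol x)/|\boldsymbol x|\to\mu$. Along them,

$$(1-1/|\boldsymbol x|)\,\eta(\theta_0)+\varphi(\boldsymbol x)/|\boldsymbol x|\to z_0.$$

So $z_0$ lies in the closed convex hull of the string features. Means of finite multisets are dense in that hull, so $\mathcal O$ contains one.

For (b), $\hat\theta$ decides HALT by Theorem 2(b), since $f(\hat\theta)=0$. The probabilities of the empty string and of $d$ strings with independent features compute $\hat\theta$, by logarithms and linear algebra. So one of these probabilities is uncomputable.

Finally, suppose we are given $\ell(\hat\theta)$. Partial sums of $Z$ let us enumerate open rational boxes on which $\ell<\ell(\hat\theta)$, and these boxes cover $B\setminus\{\hat\theta\}$. By compactness, the uncovered part of $B$ eventually has any prescribed small diameter. This computes $\hat\theta$. □

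**Proof of Theorem 4.** Consider a random tape for which both alternatives fail. Then $\ell(\theta_i)\to\ell(\hat\theta)$ along a subsequence.

The function $\ell$ is upper semicontinuous. So on each sphere around $\hat\theta$, it is bounded by a number smaller than $\ell(\hat\theta)$. By concavity, the same bound holds outside the sphere. Hence the subsequence converges to $\hat\theta$, and $f$ tends to $0$ along it.

Discard the finitely many outputs that are not normalizable, and all outputs outside $\mathcal U$. What remains is enumerable from the tape and satisfies Theorem 2(c). So the tape decides HALT, and such tapes form a null set. □

**Proof of Proposition 2.** Consider nonnegative variables $n_\tau$ and $N_{c,T}$ with

$$\sum_\tau n_\tau=1,\qquad\sum_{T\ni\tau}N_{c,T}\le n_\tau\quad\text{for all }c,\tau.$$

The normalized counts of any table satisfy these constraints. Conversely, multiply a rational solution by a large common denominator $M$, and take $Mn_\tau$ rows labeled $\tau$. In column $c$, form $MN_{c,T}$ disjoint classes with one row per label of $T$, and put all remaining rows in one class. The normalized counts are within $O(1/M)$ of the solution.

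By Lemma 1, $f(\theta)$ is therefore the maximum of a linear form over this rational polytope. If $f(\theta)<0$, we can find a rational $\delta>0$ with $f(\theta)<-\delta$. Then (1) gives a computable bound on the tail of $Z$. □

## B From subgroup tests to one number

All actions in this appendix are on finite nonempty sets. We write $\operatorname{fix}(w)$ for the fraction of points fixed by a word $w$.

**Fact 1** (Bowen et al., 2024, Theorem 7.3, with Bowen et al., 2025, Theorem 1.1)**.** *From a Turing machine one can compute a finitely generated free group, a finite set $K$ of its elements, and a family $\mathcal K$ of subsets of $K$ with the following property. Say that a point $x$ of an action passes if $\{w\in K:wx=x\}\in\mathcal K$. If the machine halts, every point of some action passes. Otherwise there is $\delta>0$ such that, in every action, at least a fraction $\delta$ of the points fail.*

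The cited tests sample one of finitely many challenges of this form. We have taken the conjunction of the challenges with positive probability, which preserves both conclusions.

Let $M_1,M_2,\dots$ list all input-free Turing machines.

**Lemma 2.** *From $e$ one can compute an integer $c_e$ and finite nonempty lists of words $W_e^+,W_e^-$ with the following properties. Put $r_e^\pm=\sum_{w\in W_e^\pm}\operatorname{fix}(w)$, and let $\kappa_e$ be the supremum of $r_e^+-r_e^-$ over all actions. Then $\kappa_e=c_e$ if $M_e$ halts, and $\kappa_e<c_e$ otherwise. The supremum is unchanged if we require $r_e^-=0$.*

*Proof.* Define

$$\Delta(w,w')=1-\operatorname{fix}(w)-\operatorname{fix}(w')+\operatorname{fix}(ww').$$

A point fixed by both words is fixed by their product. So $\Delta$ is at least the fraction of points moved by both. It is zero if no point is moved by both.

Apply Fact 1 to $M_e$. For each pair $i=(K_i,\chi_i)\in\mathcal K\times\{1,2,3\}^K$, add a generator $z_i$. Set

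$$L=\operatorname{fix}\Big(\prod_iz_i\Big)+\sum_i\Big(\sum_{w\in K_i}\Delta(z_i,w)+\sum_{w\in K\setminus K_i}\Delta(z_i,wz_iw^{-1})\Big).$$

Consider a failing point. If every $z_i$ fixes it, the first term counts it. Otherwise some $z_i$ moves it. Then either some $w\in K_i$ moves it, or some $w\in K\setminus K_i$ fixes it, in which case $wz_iw^{-1}$ moves it. So $L$ is at least the failing fraction.

Now suppose every point of an action on $X$ passes. For each $w\in K$, color $X$ with three colors so that $x$ and $wx$ have different colors whenever $wx\ne x$. Let $X_i$ be the set of points fixed by exactly the words $K_i$ of $K$ and having the colors $\chi_i$. Act on $X\times\{0,1\}$, with $z_i$ flipping the bit above $X_i$. The $X_i$ partition $X$, the words of $K_i$ fix $X_i$ pointwise, and $wX_i\cap X_i=\emptyset$ for $w\in K\setminus K_i$. Hence $L=0$. Thus $\inf L=0$ if $M_e$ halts, and $\inf L>0$ otherwise.

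Expand $L=c-\sum_{w\in P}\operatorname{fix}(w)+\sum_{u\in Q}\operatorname{fix}(u)$, where $P,Q$ are lists and $Q$ is nonempty. Add a generator $u'$ for each entry $u$ of $Q$. Let $W_e^+$ consist of $P$ and all the $u'$. Let $W_e^-$ consist of all the $uu'$, and let $c_e=c+|Q|$. Then

$$c_e-r_e^++r_e^-=L+\sum_{u\in Q}\Delta(u,u')\ \ge\ L.$$

Given an action of the earlier generators, adjoin another bit, and let $u'$ flip it exactly above the fixed points of $u$. This preserves $L$ and gives $\Delta(u,u')=\operatorname{fix}(uu')=0$. So $\kappa_e=c_e-\inf L$, and this value is approached with $r_e^-=0$. □

**Lemma 3.** *There is a computable sequence of words $\gamma_1,\gamma_2,\dots$ in the free group $\langle a,b\rangle$ with the following property. For any permutations $\sigma_1,\dots,\sigma_n$ of a finite nonempty set, some action of $\langle a,b\rangle$ has $\operatorname{fix}(w(\gamma_1,\dots,\gamma_n))=\operatorname{fix}(w(\sigma_1,\dots,\sigma_n))$ for all words $w$.*

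*Proof.* Put $b_t=a^{-t}ba^t$ and $\gamma_i=[b_{4^i},b_{2\cdot4^i}]$. Let $X$ be two disjoint copies of the given set. Each $\sigma_i$ is even on $X$, so it is a commutator $[\alpha_i,\alpha_i']$ of permutations of $X$ (Ore, 1951).

Let $M=4^{n+2}$ and act on $X^{\mathbb Z/M}$. Let $b$ act on coordinate $s$ by a permutation $b(s)$, where $b(4^i)=\alpha_i$ and $b(2\cdot4^i)=\alpha_i'$ for $i\le n$, and $b(s)=1$ otherwise. Let $a$ shift the coordinates so that $b_t$ acts on coordinate $s$ by $b(s+t)$.

Then $\gamma_i$ acts on coordinate $s$ by $[b(s+4^i),b(s+2\cdot4^i)]$. This is trivial unless both arguments are powers of two, at most $2\cdot4^n$, whose difference is $4^i$ modulo $M$. That forces $s=0$. So $\gamma_i$ acts by $\sigma_i$ on coordinate $0$ and trivially elsewhere. □

Substitute distinct words $\gamma_i$ for all the generators in Lemma 2, over all $e$. From now on, $W_e^\pm$ are lists in $\langle a,b\rangle$, and every action satisfies $r_e^+-r_e^-\le\kappa_e$. Take a Cartesian product of nearly optimal actions for $e=1,\dots,E$ and apply Lemma 3. Letting $E\to\infty$, we obtain a sequence of actions along which

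$$r_e^+\to\kappa_e\quad\text{and}\quad r_e^-\to0\qquad\text{for every }e.\tag{5}$$

We next generate all the lists by one local rule.

**Lemma 4.** *There are a finite set $\Sigma$ and maps $F$, $\operatorname{mul}$, $\operatorname{sign}$ from $\Lambda=(\Sigma\cup\{\bot\})^2$ to $\Sigma$, $\{1,a^{\pm1},b^{\pm1}\}$, $\{+,-,0\}$ respectively, with the following property. For $p,q\ge0$, define*

$$\lambda(p,q)=\big(F(\lambda(p-1,q)),\,F(\lambda(p,q-1))\big),$$

*where an entry with a negative index is $\bot$. Define $w(p,q)=1$ if $pq=0$, and $w(p,q)=\operatorname{mul}(\lambda(p,q))\,w(p-1,q-1)$ otherwise.*

*Then all cells of nonzero sign lie on diagonals $p+q=t_e$, where $(t_e)$ is computable and increasing, with $t_{e+1}-t_e\to\infty$. The words at the cells of sign $\pm$ on diagonal $t_e$ are exactly the entries of $W_e^\pm$, with multiplicity.*

*Proof.* Use a radius-one cellular automaton on $\mathbb Z$, started from one non-quiescent site, that simulates a Turing machine. Associate with each site a word, initially $1$, which is multiplied on the left by a letter whenever the site enters a designated state. The automaton never reads these words.

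At stage $e$, the machine waits $e$ steps and computes $W_e^\pm$. It chooses a fresh site for each list entry, marks it with its sign, and builds its word one letter at a time. It then runs a firing squad (Waksman, 1966) on an interval containing the marked sites. This finite automaton makes all sites of the interval fire for the first time simultaneously. Marked sites display their sign at that single step and erase their marks. Then the next stage begins.

Place site $i$ at time $t$ in cell $(t+i,t-i)$. A cell on an odd diagonal stores the states of its two predecessors, and has $\operatorname{mul}=1$ and sign $0$. Treat $\bot$ as quiescent, and let $F(\bot,\bot)$ be the initial state. Each cell's state is then a function of its two predecessors' states, and $(p-1,q-1)$ is the same site one time step earlier. □

Define

$$\omega=\tfrac14\sum_e2^{-t_e}\kappa_e .$$

The series converges because $0\le\kappa_e\le|W_e^+|\le t_e+1$. **The number $\omega$ decides HALT.** Indeed, $M_e$ runs forever if and only if

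$$4\omega<2^{-t_e}c_e+\sum_{e'\ne e}2^{-t_{e'}}\kappa_{e'}.$$

Enumerating finite actions approximates the right side from below. So non-halting is semidecidable from $\omega$, and halting is always semidecidable.

## C A computation with a linear error bound

A **scheme** consists of finitely many generators, predicate symbols, and statistics. An **interpretation** is a finite set $Y$ with a permutation for each generator and a subset for each predicate. Its vector of statistics $s(Y)$ contains $|Y|$, the size of every predicate, and a specified finite list of counts of two kinds:

- **links** $|\{y\in P:wy\in Q\}|$;
- **loops** $|\{y\in P:wy=y\}|$, where $w\ne1$ in the free group.

From here on, implied constants do not depend on the interpretation or table.

**Lemma 5.** *There are a scheme with two distinguished loops $R^+,R^-$, an integer linear form $D$ in its statistics, and a vector $s^*$ such that:*

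*(a) $s^*$ is a limit of vectors $s(Y)/|Y|$, with $R^+(s^*)=\omega$, $R^-(s^*)=0$ and $D(s^*)=0$.*

*(b) Every nonempty interpretation has $D\ge1$. Every statistic other than $R^\pm$ is within $O(D)$ of the corresponding coordinate of $|Y|s^*$, and $R^+-R^-\le|Y|\omega+O(D)$.*

*Proof.* **The scheme.** The generators are $a,b,\rho,u_0,u_1,v_0,v_1$. There is a predicate for each *type* $\lambda\in\Lambda$, each *color* $(i,j)\in\{0,1\}^2$, and each *sign*. Let $H_1$ and $H_2$ be the unions of the types whose first and second entry, respectively, is not $\bot$. The rules are as follows, for all $i,j\in\{0,1\}$.

1. The types partition $Y$, as do the colors and the signs. A point of type $\lambda$ has sign $\operatorname{sign}(\lambda)$.
2. The point $u_iz$ has first color $i$ if and only if $z\in H_1$. The point $v_jz$ has second color $j$ if and only if $z\in H_2$.
3. For $z\in H_1$, the point $u_iz$ has the same second color as $z$, and lies in $H_2$ if and only if $z$ does. Applying $F$ to its type gives the first entry of the type of $z$. The same holds for $z\in H_2$ and $v_jz$, with the two coordinates exchanged.
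4. The permutations $a,b,\rho$ preserve types and colors.
5. Each $\alpha\in\{a^{\pm1},b^{\pm1}\}$ satisfies $\alpha u_iz=u_i\alpha z$ on $H_1$ and $\alpha v_jz=v_j\alpha z$ on $H_2$. Also $u_iv_jz=v_ju_iz$ on $H_1\cap H_2$.
6. Outside $H_1\cap H_2$, we have $\rho z=z$. For $z\in H_1\cap H_2$ of type $\lambda$, we have $\rho u_iv_jz=u_iv_j\operatorname{mul}(\lambda)^{-1}\rho z$.

Given the three partitions, the rest of rules 1–4 says that certain links vanish. Rules 5–6 say that certain loops on a type $P$ equal $|P|$. Let $D$ be the sum of:

- these links;
- the differences between $|P|$ and these loops;
- for each partition, $\sum_y(n_y-1)^2$, where $n_y$ is the number of its parts containing $y$.

The last sum is linear in $|Y|$, the predicate sizes, and the pairwise intersections, which are links with $w=1$.

Let $R^\pm$ count the fixed points of $\rho$ of sign $\pm$. The scheme has no further statistics. So every statistic other than the sizes and $R^\pm$ is within $O(D)$ of zero or of a predicate size.

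**Part (a).** Fix an action of $\langle a,b\rangle$ on $X$ and an integer $J$. Let $Y$ consist of the tuples $(x,p,q,\xi,\zeta)$ with $x\in X$, $0\le p,q\le J$, $\xi\in\{0,1\}^{J-p}$ and $\zeta\in\{0,1\}^{J-q}$. Give such a tuple the type $\lambda(p,q)$ and the corresponding sign. Its color is the pair of first bits of $\xi$ and $\zeta$, using $0$ for an empty word.

Let $a,b$ act on $x$, and let $\rho$ act on $x$ by $w(p,q)$. For $p>0$, let $u_i$ decrease $p$ by one and prepend $i$ to $\xi$. Define $v_j$ likewise, and extend these injections to permutations.

Only rule 2 can fail, and only when the image has $p=J$ or $q=J$. So $D/|Y|\to0$ as $J\to\infty$. The cell $(p,q)$ has limiting density $2^{-p-q}/4$, each color has limiting density $1/4$, and

$$R^\pm/|Y|\to\tfrac14\sum_e2^{-t_e}r_e^\pm.$$

Let $s^*$ be the limit of the resulting vectors along the actions in (5). Since $r_e^\pm\le t_e+1$, dominated convergence gives (a).

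**Local consequences of the rules.** Now let $Y$ be arbitrary. Call a point *bad* if some point within ten generator steps of it contributes to $D$. There are $O(D)$ bad points.

For $y$ of color $(i,j)$, put $Uy=u_i^{-1}y$ and $Vy=v_j^{-1}y$. If $y$ has no unique color, use $(0,0)$. Rules 2–3 give the following at a point $y$ that is not bad:

(L1) $Uy$ lies in $H_1$, has the second color of $y$, and lies in $H_2$ if and only if $y$ does. The first entry of its type is $F$ of the type of $y$. The symmetric statement holds for $Vy$.

Hence $z=VUy$ lies in $H_1\cap H_2$, and $y=u_iv_jz=v_ju_iz$. It follows that $Vy=u_iz$, which has first color $i$. Together with rules 4–6, this gives:

(L2) $UVy=VUy$.

(L3) $U\alpha y=\alpha Uy$ and $V\alpha y=\alpha Vy$ for $\alpha\in\{a^{\pm1},b^{\pm1}\}$.

(L4) $\rho UVy=\operatorname{mul}(\lambda)\,UV\rho y$, where $\lambda$ is the type of $UVy$.

Let $X$ be the set of points of type $(\bot,\bot)$. Up to $O(D)$ points:

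- $u_i$ maps $H_1$ onto the points of first color $i$;
- $v_j$ maps $H_2\setminus H_1$ onto the points outside $H_1$ of second color $j$;
- $u_iv_j$ maps $H_1\cap H_2$ onto the color $(i,j)$.

Therefore each color has size $|Y|/4+O(D)$, and

$$|Y|=4|X|+O(D).\tag{6}$$

If $X$ is empty, (b) follows from (6). Otherwise, extend the partial injections that $a,b$ induce on $X$ to permutations of $X$. Write $w\cdot x$ for the resulting action. For a letter $\alpha$, we have $\alpha\cdot x=\alpha x$ unless $x$ is bad.

**Intact triples.** For $x\in X$ and $p,q\ge0$, put $\psi(x,p,q)=U^pV^qx$. Call $(x,p,q)$ *intact* if no $\psi(x,p',q')$ with $p'\le p$ and $q'\le q$ is bad. The *address* of a triple is the array of colors of these points. The address and $\psi(x,p,q)$ determine $x$, because the address specifies which permutations were applied.

For an intact triple, induction using (L1)–(L3) shows:

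- Within its rectangle, $U$ and $V$ increase $p'$ and $q'$ by one, and $\psi(x,p',q')$ has type $\lambda(p',q')$.
- The first color of $\psi(x,p',q')$ depends only on $p'$, and the second only on $q'$.
- For each letter $\alpha$, $\psi(\alpha\cdot x,p,q)=\alpha\psi(x,p,q)$, and the two triples have the same address.

**Clean triples.** Call $(x,p,q)$ *clean* if it is intact and, when $pq>0$, the triple $(x,p-1,q-1)$ is clean and $(w(p-1,q-1)\cdot x,p,q)$ is intact.

We claim that a clean triple with image $y$ satisfies $\rho y=\psi(w(p,q)\cdot x,p,q)$, and that the latter triple has the same address as $(x,p,q)$.

For $pq=0$ this is rule 6. Otherwise put $x'=w(p-1,q-1)\cdot x$ and $\alpha=\operatorname{mul}(\lambda(p,q))$. By (L4) and induction,

$$\rho y=\alpha\,UV\psi(x',p-1,q-1)=\alpha\,\psi(x',p,q)=\psi(\alpha\cdot x',p,q).$$

The intact triples $(x,p,q)$ and $(x',p,q)$ have the same colors up to $(p-1,q-1)$, by induction. They have the same color at $(p,q)$, since $\psi(x',p,q)=\alpha^{-1}\rho y$. So their addresses agree. Applying $\alpha$ preserves the address of an intact triple, which proves the claim.

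Since image and address determine the starting point, every clean triple satisfies

$$\rho\,\psi(x,p,q)=\psi(x,p,q)\iff w(p,q)\cdot x=x.\tag{7}$$

**Counting.** Give $(x,p,q)$ the weight $2^{-p-q}$. The total weight is $4|X|$.

The intact triples with a given image $y$ have total weight at most $1$. To see this, walk from $y$ as follows. In $H_1$, apply a uniformly random $u_i$. In $H_2\setminus H_1$, apply a uniformly random $v_j$. Elsewhere, stop. Each such triple, read backward, is a distinct complete run, of probability $2^{-p-q}$.

Consider a non-intact triple that is minimal in $(p,q)$ for its $x$. Its image is bad. Either $p=q=0$, or that image is one step from the image of an intact predecessor. By the previous paragraph, these minimal triples have total weight $O(D)$. The triples above any given one have four times its weight. So all non-intact triples together have weight $O(D)$.

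If a triple is intact but not clean, then for some $0\le l<\min(p,q)$ the triple

$$\big(w(p-l-1,q-l-1)\cdot x,\ p-l,\ q-l\big)$$

is not intact. For each $l$, this correspondence is injective and multiplies weight by $4^l$. Summing over $l$ shows that the triples that are not clean have weight $O(D)$.

Let $\nu(y)\le1$ be the weight of the clean triples with image $y$. By (6), $\sum_y(1-\nu(y))=O(D)$. So the size of any subset of $Y$ equals its $\nu$-weight up to $O(D)$. Using (7), we conclude that type $\lambda$ has

$$|X|\sum_{\lambda(p,q)=\lambda}2^{-p-q}+O(D)$$

points, and that

$$R^\pm=|X|\sum_e2^{-t_e}r_e^\pm+O(D),$$

with $r_e^\pm$ evaluated in the action on $X$. The sizes of the signs follow from those of the types. With (6) and $r_e^+-r_e^-\le\kappa_e$, this proves the estimates in (b).

Finally, suppose $D=0$ and $Y$ is nonempty. Then $X$ is nonempty, all triples are intact, and $U,V$ commute. Since $Y$ is finite, $U^{n+l}=U^n$ and $V^{n+l}=V^n$ for some $n,l\ge1$. A cell of nonzero sign with $p+q\ge2n$ then gives such cells on all the diagonals $p+q+l,\ p+q+2l,\dots$. This contradicts $t_{e+1}-t_e\to\infty$. □

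## D Writing a scheme into a table

The next lemma controls all cache features, including those that the encoding does not use. This is why every parameter may be perturbed.

**Lemma 6.** *For every scheme there are $k,\mathcal T$, a rational linear map $\Phi$ from statistics to features of order $k$, a rational linear map $\Psi$ from features of order $2$ to statistics, and an integer linear form $D'$ in the features of order $2$, such that:*

*(a) Every interpretation $Y$ has a table $A(Y)$ with $\varphi(A(Y))=\Phi s(Y)$, $\Psi\varphi(A(Y))=s(Y)$ and $D'(A(Y))=0$. Its number of rows is at least $|Y|$, and is a fixed linear combination of $|Y|$ and the predicate sizes.*

*(b) Every table $A$ has $D'(A)\ge0$, and some interpretation satisfies $\|\varphi(A)-\Phi s(Y)\|_1=O(D'(A))$.*

*Proof.* **Labels.** Let $W$ be a finite set of reduced words, closed under subwords, that contains $1$, the generators, their inverses, and all words in the statistics. A *triangle* is a pair $t=(w,w')\in W^2$ with $ww'\in W$. Put $t_{12}=w'$, $t_{23}=w$ and $t_{13}=ww'$.

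Every label has a *layer*, written as a superscript, and a *domain*.

- Each triangle has three *frame* labels $t^1,t^2,t^3$, with domain $Y$.
- Each predicate $P$ has a label $P^3$, with domain $P$.
- Each link $\sigma=(P,w,Q)$ has labels $\sigma^1,\sigma^2$, with domains $P,Q$.
- Each loop $\sigma=(P,w)$ has labels $\sigma^1,\sigma^2$, with domains $P,Y$.

The table $A(Y)$ has a row $(\tau,y)$ for each label $\tau$ and each $y$ in its domain.

**Columns.** A column is specified by a set of *member* labels and a word for each member. If $\tau$ is a member with word $w$, row $(\tau,y)$ has entry $wy$. If $\tau$ is not a member, the row has an entry shared with no other row.

For $i<j$ and $w\in W$, an $(ij,w)$-*column* has as members all $t^i,t^j$ with $t_{ij}=w$, and possibly some extra labels of layers $i$ and $j$. Its word is $w$ on layer $i$ and $1$ on layer $j$. The triangles $(1,w)$ and $(w,1)$ show that it has frame members. We use these columns:

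1. For each layer, a column whose members are the frame labels of that layer. For each non-frame label of the layer, another such column with that label added. All words are $1$.
2. For each triangle, a column with members $t^1,t^2,t^3$ and words $t_{13},t_{23},1$.
3. For each $i<j$ and $w\in W$, an $(ij,w)$-column with no extras.
4. For each predicate $P$ and $i\in\{1,2\}$, an $(i3,1)$-column whose extras are $P^3$ and all $\sigma^i$ with domain $P$.
5. For each link or loop $\sigma$ with word $w$, a $(12,w)$-column with extras $\sigma^1,\sigma^2$. For a loop, also a $(12,1)$-column with the same extras. We call these two columns its *loop pair*.

Suppose $\tau,\tau'$ are members of a column. Rows $(\tau,y)$ and $(\tau',y')$ agree there exactly when $y'=wy$, for a word $w$ determined by the column. *This word is the same in all columns containing both labels, except for $\sigma^1,\sigma^2$ in a loop pair.* There are three cases.

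- If the labels have the same layer, the word is $1$.
- If their layers are $i<j$ and one is a frame label of the triangle $t$, the word is $t_{ij}$.
- Two non-frame labels of different layers share at most one column, apart from the stated exception.

**Part (a).** Let $S$ be a nonempty set of columns, and let $M_S$ be the set of labels that are members of all of them. Rows with labels outside $M_S$ form singleton $S$-classes.

If $S$ contains no loop pair, the other $S$-classes are the classes of any one column of $S$, restricted to $M_S$. In a single column, the classes of member rows are indexed by $Y$. The labels in such a class depend on at most one predicate, except in a link column, where they depend on the two predicates of that link. In both cases, the number of classes with each label set is a linear function of $s(Y)$.

If $S$ contains the loop pair of $\sigma$, then $M_S\subseteq\{\sigma^1,\sigma^2\}$, because $w\ne1$. When $S$ is exactly this pair, the number of two-row classes is the value of the loop. When $S$ is larger, all classes are singletons, since no other column contains both labels.

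Thus every $N_{S,T}$ is linear in $s(Y)$, which defines $\Phi$. Conversely, the sizes are label counts. Each link or loop is the number of classes containing both $\sigma^1$ and $\sigma^2$ in its column or loop pair. This defines $\Psi$.

For $|S|\le2$, call $T$ *admissible* for $S$ if it is the label set of an $S$-class in some table $A(Y)$. Put

$$D'(A)=\sum_{|S|\le2}\Big(|A|-\sum_{T\text{ admissible for }S}|T|\,N_{S,T}(A)\Big).$$

Call a class *proper* if its label set is admissible and no label occurs in it twice. A proper class contributes $0$ to $D'$. Any other class contributes at least its size divided by $|\mathcal T|+1$. So $D'\ge0$ and $D'(A(Y))=0$.

**Part (b).** Fix a table $A$. "Almost all" will mean all but $O(D'(A))$. Almost all rows lie only in proper classes, for $|S|\le2$. Proper classes have bounded size. So for almost every row, the same is true of every row reached from it through a fixed number of shared entries.

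Proper classes inherit three properties from the tables $A(Y)$.

(i) A row whose label is not a member of column $c$ is alone in its $\{c\}$-class.

(ii) Let $|S|\le2$, with $S$ not a loop pair. An $S$-class that contains a label of $M_S$ contains every label of $M_S$ whose domain is $Y$.

(iii) In a column of kind 4, a class contains all the extras or none of them.

Take a row whose classes are proper, and a frame label $\tau$. Apply (ii) to any two columns that have both $\tau$ and the row's label as members. It follows that *all such columns pair the row with the same $\tau$-row.* We call this property *agreement*.

Let $Y_i$ be the set of proper classes of frame rows in the first column of kind 1 for layer $i$. The *position* of a frame row is its class in $Y_i$. A non-frame row takes the position of the frame rows paired with it in its own column of kind 1. By agreement, this is well defined for almost all rows. After discarding $O(D')$ rows, position is injective on each label. By (ii), it is almost onto for labels with domain $Y$.

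By agreement, in almost every class of a single column, rows of the same layer have the same position. Hence the $(ij,w)$-column of kind 3 defines a bijection $\pi^{ij}_w$ from almost all of $Y_i$ to almost all of $Y_j$. Again by agreement, every $(ij,w)$-column, and every triangle column with $t_{ij}=w$, pairs almost all positions by this same map. The triangle columns therefore give

$$\pi^{23}_w\,\pi^{12}_{w'}=\pi^{13}_{ww'}\qquad\text{almost everywhere.}$$

Put $Y=Y_1$, and identify almost all of $Y_2$ and $Y_3$ with $Y$ through $\pi^{12}_1$ and $\pi^{13}_1$. The triangles $(1,1)$, $(1,w)$ and $(w,1)$ show that $\pi^{12}_w$, $\pi^{23}_w$ and $\pi^{13}_w$ agree almost everywhere with one map $\pi_w$. Thus $\pi_1=\mathrm{id}$ and $\pi_w\pi_{w'}=\pi_{ww'}$ almost everywhere, for every triangle.

For each generator $\alpha$, extend $\pi_\alpha$ to a permutation of $Y$. The triangles $(\alpha,\alpha^{-1})$ and induction on word length show that every $w\in W$ acts as $\pi_w$ almost everywhere. Interpret $P$ as the set of positions of the $P^3$-rows. By (iii), every label with domain $P$ has this set of positions, up to $O(D')$ points.

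Sending a row to its label and position is now a bijection from almost all rows of $A$ to almost all rows of $A(Y)$. After discarding $O(D')$ further rows, it preserves equality of entries in both directions. Indeed, non-members are singletons by (i). A class of members is determined by any one of its frame rows, and the positions within it are related by the same words in both tables.

Deleting a row changes each feature by at most $1$. Hence $\|\varphi(A)-\varphi(A(Y))\|_1=O(D'(A))$. □

## E Proof of Theorem 1

Apply Lemma 6 to the scheme of Lemma 5. We work first with order $k$. Put

$$n^*=\langle\mathbf 1,\Phi s^*\rangle\ge1,\qquad\mu=\Phi s^*/n^*.$$

By Lemmas 5(a) and 6(a), $\mu$ is a limit of table densities, $\Psi\mu=s^*/n^*$, and $D'(\mu)=0$. So $\omega$ is the ratio of two coordinates of $\Psi\mu$. Hence the coordinates of $\mu$ of order at most $2$ already decide HALT.

Let $A$ be a nonempty table, and let $Y$ be given by Lemma 6(b). With $R^\pm$ evaluated on $Y$, put

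$$E=D(Y)+D'(A),\qquad Q=\big||Y|\omega-R^+\big|+R^-,$$

$$\delta=|A|\mu-\varphi(A),\qquad\delta'=|Y|s^*-s(Y).$$

We have $E\ge1$. For if $D'(A)=0$, then $\varphi(A)=\Phi s(Y)$, so $Y$ is nonempty and $D(Y)\ge1$.

The number of rows of $A(Y)$ depends only on $|Y|$ and the predicate sizes. So Lemma 5(b) gives $|A|=(|Y|+\chi)n^*$ for a scalar $\chi=O(E)$. Therefore

$$\delta=\Phi(\delta'+\chi s^*)+O(D'(A)),\qquad\Psi\delta=\delta'+\chi s^*+O(D'(A)).\tag{8}$$

Lemma 5(b) also gives $\|\delta'\|_1=O(D(Y)+Q)$. Hence $\|\delta\|_1\le C_0(E+Q)$ for a constant $C_0$.

Consider the linear form $G=R^+-3R^--C_1D$ on statistics, where $C_1$ is an integer. By Lemma 5(b), the number $t=|Y|\omega-R^+$ is at least $-R^--O(D(Y))$. So $t\ge|t|-2R^--O(D(Y))$, and

$$G(\delta')=t+3R^-+C_1D(Y)\ \ge\ Q+\big(C_1-O(1)\big)D(Y).$$

Also $G(\chi s^*)=\chi\omega=O(E)$. Neither implied constant depends on $C_1$.

Let $\Gamma=G\circ\Psi-C_2D'$, and note that $D'(\delta)=-D'(A)$. By (8), choosing first $C_1$ and then the integer $C_2$ large enough gives

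$$\Gamma(\delta)\ \ge\ Q+E\ \ge\ \max\big(1,\ \|\delta\|_1/C_0\big)$$

for every nonempty table. A sufficiently large multiple of $\Gamma$ with integer coefficients is the vector $g$ required in (2).

Finally, $g$ involves only features of order at most $2$. For $2\le r\le k$, restrict $g$ and $\mu$ to the features of order $r$. The left side of (2) is unchanged, the right side can only decrease, and the restricted $\mu$ still decides HALT. □
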